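# Intervals of the Tolerant Learning Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tolerant learning hierarchy orders equivalence relations on c.e. sets by the families that can be learned from positive data up to them. Cipriani, Ritter and San Mauro proved that it is an atomless and coatomless lower semilattice of height and width continuum, and asked whether it is dense. We show that every nontrivial interval begins and ends with an atomless Boolean algebra, taken from an explicit list of three. In particular, the hierarchy is dense. The list is optimal: its members fall into two isomorphism types under the Continuum Hypothesis and three under the Open Colouring Axiom, and no shorter list works. The posets that embed into every nontrivial interval are exactly those that embed into $\mathcal P(\omega)$. We also determine which principal ideals are lattices, embed every countable lattice with its meets and joins, and prove that the first-order theory of the hierarchy is undecidable. If every real is constructible, this theory is computably isomorphic to true second-order arithmetic. Finally, we give a negative answer to the same authors' question on computable learners.

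## 1. Introduction

In Gold's model of learning from positive data [Gol67], a learner reads an enumeration of a computably enumerable (c.e.) set and must settle on an index for it. For learners subject to no effectivity requirement, the learnable families are those satisfying Angluin's tell-tale condition [Ang80]. More families become learnable if the final index may make finitely many errors, as in the anomalous learning studied for functions by Case and Smith [CS83].

Cipriani, Ritter and San Mauro [CRSM26] allow the final index to be correct up to an arbitrary equivalence relation. Ordering these relations by learning power gives their **tolerant learning hierarchy** $\mathsf{TLH}$. Their main structural theorem [CRSM26, Theorem 4.16] states that $\mathsf{TLH}$ is a bounded lower semilattice, is not an upper semilattice, has neither atoms nor coatoms, and has height and width $2^{\aleph_0}$. The absence of atoms and coatoms comes from embedding $\mathcal P_{\mathrm{fin}}(2^\omega)$ into the nontrivial intervals that reach the bottom or the top. Other intervals are not treated, and density is the first of their two open questions.

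Our approach is topological. Learnability has been characterised in topological terms by de Brecht and Yamamoto [dBY08] and by Baltag, Gierasimczuk and Smets [BGS16]. The topology we need is the one used by Kleinberg and Wei [KW25] in their work on language generation. In it, the degree of a relation is described by the germ of each equivalence class at each of its points. This lets us compute entire intervals up to isomorphism.

For equivalence relations under computable reducibility, Andrews, Belin and San Mauro [ABSM23] showed that the first-order theory of the degrees is as complex as second-order arithmetic. Our treatment of the theory of $\mathsf{TLH}$ is closer to the work of Gurevich and Shelah [GS84] on the monadic theory of the real line. From them we take the idea of treating disjoint dense sets as the integers of a Cohen extension.

Our results are the following.

1. Whenever $a<b$ in $\mathsf{TLH}$, there are $a<c<d<b$ such that each of the full intervals $[a,c]$ and $[d,b]$ is isomorphic to one of three atomless Boolean algebras. These are $\mathcal P(\omega)/\mathrm{Fin}$, the reduced power $\mathrm{Clop}(\mathbb Q)^\omega/\mathrm{Fin}$, and an explicit algebra of regular open subsets of $\mathbb Q$. Hence $\mathsf{TLH}$ is dense (Theorem 4.5).
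2. A poset embeds into every nontrivial interval if and only if it embeds into $\mathcal P(\omega)$. The least number of posets needed to supply a nontrivial subinterval of every nontrivial interval is two or three, and ZFC does not decide which (Corollary 4.6 and Theorem 4.7).
3. A principal ideal is a lattice exactly when it is a Boolean algebra, and this can be read off from the equivalence classes. Nevertheless, every countable lattice embeds into $\mathsf{TLH}$ with meets and joins preserved (Theorems 4.8 and 4.9).
4. The theory of $\mathsf{TLH}$ lies between the second-order arithmetic of the Cohen extension and true second-order arithmetic (Theorem 5.1). The two bounds agree if every real is constructible. We do not determine the exact degree in ZFC.
5. Some computably $E_0^{\mathrm{ce}}$-learnable family is not computably $E_{\max}^{\mathrm{ce}}$-learnable (Theorem 6.1). This answers the second question of [CRSM26].

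Section 2 collects definitions and background. Section 3 translates learn-reducibility into topology and computes two basic kinds of interval. The structural results are in Section 4, the first-order theory in Section 5, and computable learners in Section 6.

## 2. Preliminaries

We work in ZFC. An interval $[a,b]$ of a poset is **nontrivial** if $a<b$, and $(a,b]$ denotes $[a,b]\setminus\{a\}$. Embeddings of posets preserve and reflect the order. We write $[x]_E$ for the $E$-class of $x$, and $\mathrm{Eq}(\omega)$ for the lattice of equivalence relations on $\omega$.

### 2.1. The learning paradigm

Let $(W_e)_{e\in\omega}$ be a standard numbering of the c.e. sets, and let $X$ be the set of nonempty c.e. sets. A **learner** is any function $\mathbf M\colon\omega^{<\omega}\to\omega$.

Let $E$ be an equivalence relation on the c.e. sets. A family $\mathfrak K\subseteq X$ is **$E$-learnable** if some learner, on the initial segments of any enumeration of any $x\in\mathfrak K$, is eventually constant with a value $i$ such that $W_i\mathrel Ex$. We write $E\le F$ if every $E$-learnable family is $F$-learnable; this is the relation $\le_{\mathrm{Learn}}$ of [CRSM26]. The poset of degrees of this preorder is $\mathsf{TLH}$. Its bottom $\mathbf 0$ is the degree of equality, and its top $\mathbf 1$ is the degree of the one-class relation. We write $[E,F]$ for the interval between the degrees of $E$ and $F$.

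The only learning-theoretic result we need is the tolerant tell-tale theorem.

**Theorem 2.1** ([CRSM26, Theorem 3.3]). *A family $\mathfrak K\subseteq X$ is $E$-learnable if and only if each $x\in\mathfrak K$ has a finite subset $t$ such that every $y\in\mathfrak K$ with $t\subseteq y\subseteq x$ satisfies $y\mathrel Ex$.*

Thus only the restriction of $E$ to $X$ matters. From now on, the relations representing degrees are equivalence relations on $X$.

### 2.2. Countable metrisable spaces

Let $Y$ be a countable metrisable space. We write $\mathrm{Clop}(Y)$ and $\mathrm{RO}(Y)$ for its algebras of clopen and of regular open sets. The space has a countable base of clopen sets, and disjoint closed sets can be separated by a clopen set. If $Y$ is nonempty and has no isolated points, then it is homeomorphic to $\mathbb Q$ [Sie20]. This gives:

**(T1)** If $S\subseteq Y$ meets a clopen set $U$, then there is a clopen $U'\subseteq U$ such that $S\cap U'$ is a singleton or a copy of $\mathbb Q$.

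A **fan at $x$** is a sequence $(U_n)_{n\in\omega}$ of pairwise disjoint nonempty clopen sets, none containing $x$, such that every neighbourhood of $x$ contains almost all of them. Every point other than $x$ either lies in some $U_n$ or has a neighbourhood missing them all. Choosing $U_n$ recursively within distance $2^{-n}$ of $x$, we obtain:

**(T2)** If $x\in\overline S\setminus S$ and $O\supseteq S$ is open, then there is a fan at $x$ whose members meet $S$ and are contained in $O$.

**Definition 2.2.** Let $\chi\colon\mathbb Q\to\{0,1\}$ be the characteristic function of the dyadic rationals. Put
$$
\mathbb B_1:=\mathcal P(\omega)/\mathrm{Fin},\qquad
\mathbb B_2:=\mathrm{Clop}(\mathbb Q)^\omega/\mathrm{Fin},
$$
$$
\mathbb B_3:=\{O\in\mathrm{RO}(\mathbb Q):\chi\restriction\partial O\text{ is continuous}\}.
$$
Here $\partial O$ is the boundary of $O$, and the quotients identify sequences that agree in almost all coordinates.

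A regular open set has the same boundary as its complement in $\mathrm{RO}(\mathbb Q)$. Also, $\partial(O\cap O')\subseteq\partial O\cup\partial O'$, and a function continuous on each of two closed sets is continuous on their union. So $\mathbb B_3$ is a subalgebra of $\mathrm{RO}(\mathbb Q)$, and it contains the clopen sets. All three algebras are atomless.

## 3. Tell-tales and germs

For $x\in X$ and $k\in\omega$, let
$$
N_k(x):=\{y\in X: x\cap[0,k)\subseteq y\subseteq x\}.
$$

**Lemma 3.1.** *The sets $N_k(x)$ form neighbourhood bases for a metrisable topology on $X$. The finite sets are isolated and dense. The subspace $X_\infty$ of infinite sets is homeomorphic to $\mathbb Q$.*

*Proof.* If $y\in N_k(x)$, then $N_k(y)\subseteq N_k(x)$. So we obtain a topology in which each $N_k(x)$ is open. If $y\notin N_k(x)$, then $y$ differs from $x$ below $k$ or has an element outside $x$. In either case $N_l(y)$ misses $N_k(x)$ for large $l$. Thus $N_k(x)$ is clopen. Since $\bigcap_kN_k(x)=\{x\}$, the space is Hausdorff, regular and second countable, hence metrisable.

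A finite $x$ satisfies $N_k(x)=\{x\}$ for large $k$, and every $N_k(x)$ contains a finite set. If $x$ is infinite, then $N_k(x)$ contains $x\setminus\{m\}$ for all large $m\in x$. So $X_\infty$ has no isolated points. ∎

For $A,B\subseteq X$, write $A\subseteq_xB$ if $A\cap U\subseteq B$ for some neighbourhood $U$ of $x$. Write $A=_xB$ if this holds in both directions. The $=_x$-class of $[x]_E$ is the **germ of $E$ at $x$**.

**Lemma 3.2.** *We have $E\le F$ if and only if $[x]_E\subseteq_x[x]_F$ for every $x\in X$.*

*Proof.* Theorem 2.1 says that $\mathfrak K$ is $E$-learnable exactly when $\mathfrak K\subseteq_x[x]_E$ for all $x\in\mathfrak K$. This gives the right-to-left direction. If $E\le F$, then the $E$-learnable family $[x]_E$ is $F$-learnable, so $[x]_E\subseteq_x[x]_F$. ∎

We use Lemma 3.2 without further comment. It shows again that meets are given by intersections [CRSM26, Corollary 4.6]. Hence degrees $a\le b$ have representatives $E\subseteq F$, and every degree in $[E,F]$ has a representative contained in $F$.

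Two relations or degrees **agree off $x$** if they have the same germ at every $y\ne x$. To **split $E$ along $S$** is to replace each class $C$ by the nonempty sets among $C\cap S$ and $C\setminus S$. This preserves the degree if $S$ meets every class in a relatively clopen set.

We now compute the intervals produced by two ways of merging classes.

**Lemma 3.3.** *Let $(U_n)$ be a fan at $x$ whose members miss $[x]_E$, and let $C_n\subseteq U_n$ be $E$-classes. Obtain $F$ from $E$ by merging $[x]_E$ and all the $C_n$ into one class. Then $E$ and $F$ agree off $x$, and*
$$
[E,F]\cong\Big(\prod_n\mathrm{Clop}(C_n)\Big)\Big/\mathrm{Fin}.
$$
*The sequence $(S_n)$ corresponds to the degree whose germ at $x$ is that of $[x]_E\cup\bigcup_nS_n$.*

*Proof.* The relations $E$ and $F$ have the same restriction to each $U_n$, and to any set missing all the $U_n$. So they agree off $x$, and degrees in $[E,F]$ are compared by their germs at $x$ alone.

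Given $S=(S_n)$ with $S_n\in\mathrm{Clop}(C_n)$, obtain $G_S$ from $E$ by moving each $S_n$ into the class of $x$. This relation contains the result of splitting $E$ along $\bigcup_nS_n$, so $E\le G_S\subseteq F$. Moreover, $G_S\le G_T$ if and only if $\bigcup_nS_n\subseteq_x\bigcup_nT_n$. By the definition of a fan, this holds exactly when $S_n\subseteq T_n$ for almost all $n$.

Finally, let $E\le G\le F$. Since $E\le G$, the $G$-classes partition $C_n$ into relatively open sets. Hence $S_n:=C_n\cap[x]_G$ is clopen in $C_n$. We have $[x]_G=_x[x]_E\cup\bigcup_nS_n$, so $G$ has the degree of $G_S$. ∎

**Lemma 3.4.** *Let $C_0,C_1$ be distinct $E$-classes, both dense in $Y:=C_0\cup C_1$. Obtain $F$ from $E$ by merging them. Then $[E,F]\cong\mathbb B_3$.*

*Proof.* The space $Y$ has no isolated points, so it is a copy of $\mathbb Q$. By back-and-forth, any dense and codense subset of $\mathbb Q$ is carried onto the dyadic rationals by an order automorphism. We may therefore identify $Y$ with $\mathbb Q$ so that $C_i=\chi^{-1}(i)$.

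Consider relations $G$ with $E\le G\subseteq F$. Their germs outside $Y$ are those of $E$, so we work in the space $Y$. Define the open set
$$
O(G):=\{y\in Y:[y]_G\text{ is a neighbourhood of }y\}.
$$
Let $x\in C_i$. All sufficiently small open neighbourhoods $U$ of $x$ satisfy $U\cap C_i\subseteq[x]_G$. For such $U$,
$$
U\cap[x]_G=U\cap\big(C_i\cup O(G)\big).\tag{1}
$$
Indeed, the class of a point of $U\cap O(G)$ meets $U\cap C_i$ by density, and so equals $[x]_G$. Conversely, let $y\in U\cap C_{1-i}\cap[x]_G$. Then $[y]_G$ contains $U\cap C_i$ and all points of $C_{1-i}$ near $y$, so $y\in O(G)$.

By (1) and the definition of $O(G)$, we have $G\le H$ if and only if $O(G)\subseteq O(H)$. It remains to show that the sets $O(G)$ are exactly the members of $\mathbb B_3$.

Let $O=O(G)$, with $x$ and $U$ as above. If $y\in U\cap C_{1-i}\cap\overline O$, then $[y]_G$ contains a point of $U\cap C_{1-i}\cap O$. Applying (1) twice gives $y\mathrel Gx$ and then $y\in O$. Thus
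$$
U\cap C_{1-i}\cap\overline O\subseteq O.\tag{2}
$$
It follows that $U\cap\partial O\subseteq C_i$, so $\chi\restriction\partial O$ is continuous. If $x$ is interior to $\overline O$, we may take $U\subseteq\overline O$. Then (1) and (2) give $U\subseteq[x]_G$, so $x\in O$. Hence $O$ is regular open, and $O\in\mathbb B_3$.

Now let $O\in\mathbb B_3$. The sets $C_0\cap\partial O$ and $C_1\cap\partial O$ are disjoint and closed. Choose a clopen partition $Y=Y_0\cup Y_1$ with $C_i\cap\partial O\subseteq Y_i$. Let $G$ coincide with $E$ outside $Y$ and have as its other classes the nonempty sets among
$$
Y_i\cap(C_i\cup O),\qquad (Y_i\cap C_{1-i})\setminus O\qquad(i=0,1).
$$
The class of a point of $Y_i\cap C_i$ contains $Y_i\cap C_i$. A point of $Y_i\cap C_{1-i}$ is not in $\partial O$, so its class contains all nearby points of $C_{1-i}$. Hence $E\le G\subseteq F$.

Clearly $O\subseteq O(G)$. If $y\notin O$, then by regularity every neighbourhood of $y$ meets $Y\setminus\overline O$. It therefore contains points of both $C_0\setminus O$ and $C_1\setminus O$, and these are $G$-inequivalent. So $O(G)=O$. ∎

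## 4. Structural properties of the intervals

### 4.1. Thin intervals

The following property decides which of the two lemmas we apply inside a given interval.

**Definition 4.1.** An interval $[E,F]$ is **thin** if $[x]_F\subseteq_x\overline{[x]_E}$ for every $x\in X$.

This depends only on germs, and so only on the degrees of $E$ and $F$.

**Proposition 4.2.** *If $[a,b]$ is not thin, then there are $c,d\in[a,b]$ such that each of $[a,c]$ and $[d,b]$ is isomorphic to $\mathbb B_1$ or $\mathbb B_2$. Moreover, $c$ agrees with $a$ off a single point.*

*Proof.* Take representatives $E\subseteq F$. Some $x$ lies in the closure of $[x]_F\setminus\overline{[x]_E}$. By (T2), there is a fan $(U_n)$ at $x$ whose members meet $[x]_F$ and miss $[x]_E$.

Choose $E$-classes $K_n\subseteq[x]_F$, not necessarily distinct, with $K_n\cap U_n\neq\emptyset$. By (T1), we can shrink the $U_n$ and pass to a subsequence so that the sets $C_n:=K_n\cap U_n$ are all singletons or all copies of $\mathbb Q$. Obtain $E'$ from $E$ by making each $C_n$ a class of its own. This changes no germ off $x$ and leaves the class of $x$ unchanged, so $E'$ has degree $a$. Apply Lemma 3.3 to $E'$. The merged relation is contained in $F$, and we take $c$ to be its degree.

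For $d$, start again from the original fan. Arrange this time that the sets $C_n:=[x]_F\cap U_n$ are all singletons or all copies of $\mathbb Q$. Obtain $F'$ from $F$ by making each $C_n$ a class of its own. Then $F'$ agrees with $F$ off $x$, and $[x]_E\subseteq[x]_{F'}$. Hence $E\le F'$. Lemma 3.3 applies to $[F',F]$, and we take $d$ to be the degree of $F'$. ∎

We next fix notation for a thin interval, to be used again in Section 5. Take representatives $E\subseteq F$ of its endpoints. Call $G$ **admissible** if $E\le G\subseteq F$. Let $Z$ be the topological sum of the $F$-classes. This is a countable metrisable space with underlying set $X$. Germs of admissible relations can be compared in $Z$ as well as in $X$. Whenever this notation is in use, topological terms refer to $Z$.

List the $E$-classes without repetition as $(C_i)_{i\in I}$, and let $D_i$ be the interior of $\overline{C_i}$. Thinness says that $C_i\subseteq D_i$. Each $D_i$ lies in one $F$-class. If $i\ne j$, then $D_i\cap D_j$ has two disjoint dense subsets, so it has no isolated points.

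Let $G$ be admissible and let $U\subseteq D_i\cap D_j$ be nonempty and open. Suppose that each of $U\cap C_i$ and $U\cap C_j$ is contained in a $G$-class. We say that $U$ **$G$-links** $(i,j)$ if these two classes are equal, and that $U$ **$G$-separates** $(i,j)$ otherwise.

By density, these alternatives are exclusive and pass to nonempty open subsets. Every nonempty open subset of $D_i\cap D_j$ has an open subset satisfying one of them. To find it, use $E\le G$ to shrink first around a point of $C_i$ and then around a point of $C_j$.

**Lemma 4.3.** *For admissible $G$ and $H$, we have $G\not\le H$ if and only if some set both $G$-links and $H$-separates some pair.*

*Proof.* Suppose $U$ does this for $(i,j)$, and take $x\in U\cap C_i$. The set $U\cap C_j$ accumulates at $x$ and is contained in $[x]_G\setminus[x]_H$. So $G\not\le H$.

Conversely, suppose $[x]_G\not\subseteq_x[x]_H$, where $x\in C_i$. Choose an open $U$ with $x\in U\subseteq D_i$ and $U\cap C_i\subseteq[x]_G\cap[x]_H$. Take $y\in U\cap([x]_G\setminus[x]_H)$, say $y\in C_j$. Choose an open $U'$ with $y\in U'\subseteq U\cap D_j$ and $U'\cap C_j\subseteq[y]_G\cap[y]_H$. Then $U'$ both $G$-links and $H$-separates $(i,j)$. ∎

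**Proposition 4.4.** *A thin interval $[a,b]$ embeds into $\mathcal P(\omega)$. If it is nontrivial, then there are $c,d\in[a,b]$ with $[a,c]\cong[d,b]\cong\mathbb B_3$.*

*Proof.* Fix a countable base $\mathcal U$ of $Z$. For admissible $G$, let $\Phi(G)$ consist of the triples $(U,i,j)\in\mathcal U\times I\times I$ such that some subset of $U$ $G$-links $(i,j)$.

Suppose $G\le H$. A set that $G$-links a pair has a subset that $H$-links or $H$-separates it, and Lemma 4.3 excludes the latter. So $\Phi(G)\subseteq\Phi(H)$. If $G\not\le H$, then some $U\in\mathcal U$ both $G$-links and $H$-separates some $(i,j)$, and $(U,i,j)\in\Phi(G)\setminus\Phi(H)$. Thus $\Phi$ embeds $[a,b]$ into the power set of a countable set.

If $a<b$, Lemma 4.3 gives $i\ne j$ and a nonempty clopen $U\subseteq D_i\cap D_j$. Split both $E$ and $F$ along $U$; their degrees do not change. Now $U$ is an $F$-class, and $U\cap C_i$ and $U\cap C_j$ are $E$-classes dense in $U$. Obtain $c$ from $E$ by merging these two classes. Obtain $d$ from $F$ by dividing $U$ into $U\cap C_i$ and $U\setminus C_i$. Both degrees lie in $[a,b]$, and Lemma 3.4 applies to $[a,c]$ and to $[d,b]$. ∎

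### 4.2. The tolerant learning hierarchy is dense

**Theorem 4.5.** *Let $a<b$ in $\mathsf{TLH}$. There are $a<c<d<b$ such that each of $[a,c]$ and $[d,b]$ is isomorphic to one of $\mathbb B_1,\mathbb B_2,\mathbb B_3$. In particular, $\mathsf{TLH}$ is dense.*

*If $a=\mathbf 0$, we can take $[a,c]\cong\mathbb B_1$. If $b=\mathbf 1$, we can take $[d,b]\cong\mathbb B_1$.*

*Proof.* By Propositions 4.2 and 4.4, every nontrivial interval is infinite, so $\mathsf{TLH}$ is dense. Choose $a<a'<b'<b$ and apply these propositions to $[a,a']$ and $[b',b]$.

A nontrivial interval $[\mathbf 0,a']$ is not thin, because singletons are closed. Taking $E$ to be equality in Proposition 4.2 makes all the sets $K_n\cap U_n$ singletons, which gives $\mathbb B_1$.

If $[b',\mathbf 1]$ were thin, we could take $Z=X$. Since isolated points are dense in $X$, the sets $D_i$ would be pairwise disjoint. Lemma 4.3 would then give $b'=\mathbf 1$. So Proposition 4.2 applies. In the construction of $d$ we may shrink each $U_n$ to an isolated point, which again gives $\mathbb B_1$. ∎

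**Corollary 4.6.** *A poset embeds into every nontrivial interval of $\mathsf{TLH}$ if and only if it embeds into $\mathcal P(\omega)$. In particular, every nontrivial interval has height and width $2^{\aleph_0}$.*

*Proof.* A partition of $\omega$ into infinitely many infinite sets embeds $\mathcal P(\omega)$ into $\mathbb B_1$, and $\mathbb B_1$ embeds into $\mathbb B_2$. A partition of $\mathbb Q$ into infinitely many nonempty clopen sets embeds $\mathcal P(\omega)$ into $\mathbb B_3$. So $\mathcal P(\omega)$ embeds into every nontrivial interval.

Conversely, divide $X_\infty$ into two dense classes and leave all other points as singletons. Merging the two classes gives a nontrivial thin interval, which embeds into $\mathcal P(\omega)$.

The last assertion holds because $\mathcal P(\omega)$ has chains and antichains of size $2^{\aleph_0}$, while $|\mathsf{TLH}|\le2^{\aleph_0}$. ∎

### 4.3. The list of algebras is optimal

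Call a set of posets, each with more than one element, a **basis** if every nontrivial interval of $\mathsf{TLH}$ has a subinterval isomorphic to one of them.

We need two results about the Čech–Stone remainder $T^*$ of a locally compact, $\sigma$-compact, noncompact Hausdorff space $T$.

- Under the Continuum Hypothesis (CH), if $T$ is zero-dimensional of weight at most $2^{\aleph_0}$, then $T^*$ is homeomorphic to $\omega^*$. This follows from Parovičenko's theorem; see [vM84, §1.2].
- Under Todorčević's Open Colouring Axiom (OCA), if $T^*$ is a continuous image of $\omega^*$, then $T$ is the sum of $\omega$ and a compact space [DH99].

Each of CH and OCA is consistent relative to ZFC.

**Theorem 4.7.** *Each of $\mathbb B_1,\mathbb B_2,\mathbb B_3$ is isomorphic to an interval of $\mathsf{TLH}$. The least size of a basis is two if $\mathbb B_1\cong\mathbb B_2$, and three otherwise. It is two under CH and three under OCA.*

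*Proof.* The thin interval in the proof of Corollary 4.6 is isomorphic to $\mathbb B_3$ by Lemma 3.4. For the other two algebras, take a fan $(U_n)$ at a point of $X_\infty$ whose members meet $X_\infty$. Apply Lemma 3.3 with $C_n$ a singleton in $U_n$, or with $C_n=U_n\cap X_\infty$, all other classes being singletons.

An interval $[u,v]$ of a Boolean algebra is isomorphic to the algebra below $v\wedge\neg u$. Hence every nontrivial interval of $\mathbb B_1$ is isomorphic to $\mathbb B_1$. The same holds for $\mathbb B_2$, since nonempty clopen subsets of $\mathbb Q$ are copies of $\mathbb Q$. So every basis contains copies of $\mathbb B_1$, of $\mathbb B_2$, and of some interval of $\mathbb B_3$.

The first two contain chains of type $\omega_1$. The third does not, as it embeds into $\mathcal P(\omega)$. Together with Theorem 4.5, this determines the least size of a basis.

Finally, $\mathbb B_1$ is the clopen algebra of $\omega^*$, and $\mathbb B_2$ is that of $T^*$ for $T=\omega\times\beta\mathbb Q$. This $T$ is zero-dimensional, has weight at most $2^{\aleph_0}$, and has no isolated points. The two quoted results and Stone duality complete the proof. ∎

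### 4.4. Joins in the tolerant learning hierarchy

The failure of joins in [CRSM26, Theorem 4.9] comes from a set that is a limit of limits. We show that this configuration is the only obstruction to a principal ideal being a lattice. For a space $C$, let $C'$ be the subspace of its nonisolated points.

**Theorem 4.8.** *Let $E$ have degree $a$. The following are equivalent:*

1. *$[\mathbf 0,a]$ is a lattice;*
2. *$[\mathbf 0,a]$ is a Boolean algebra;*
3. *$C''=\emptyset$ for every $E$-class $C$.*

*Proof.* Assume (3). Each class is covered by countably many relatively clopen sets with at most one nonisolated point each. Make these sets disjoint and use them as the new classes; the degree is unchanged. Let $P$ be the set of points that are not isolated in their class.

Degrees below $a$ are compared by their germs at points of $P$. Any choice of sets $S_x\subseteq[x]_E\setminus\{x\}$, for $x\in P$, is realised by the relation with classes $S_x\cup\{x\}$ and singletons elsewhere. So $[\mathbf 0,a]$ is the product over $x\in P$ of the Boolean algebras $\mathcal P([x]_E\setminus\{x\})/{=_x}$. This proves (2), which implies (1).

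Suppose instead that $x\in C''$ for some class $C$. Choose a fan $(U_n)$ at $x$ and points $y_n\in U_n\cap C'$. Let $G$ have the nontrivial classes $C_n:=C\cap U_n$. Let $H$ have the single nontrivial class $\{x,y_0,y_1,\dots\}$. Merging $\{x\}$ and all the $C_n$ gives a common upper bound $G^+\subseteq E$.

A join of $G$ and $H$ would lie in $[G,G^+]$. By Lemma 3.3, the upper bounds of $H$ in this interval correspond to the sequences $(S_n)$ with $y_n\in S_n$ for almost all $n$. Since $y_n$ is not isolated in $C_n$, every clopen neighbourhood of $y_n$ in $C_n$ contains a strictly smaller one. So there is no least upper bound, and (1) fails. ∎

Dense classes, by contrast, produce many joins. Fix a partition of $X_\infty$ into dense sets $Q_i$, $i\in\omega$. Let $U$ be a nonempty clopen subset of $X_\infty$ and let $\pi\in\mathrm{Eq}(\omega)$. Define $E^U_\pi$ to have the following classes:

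- the sets $U\cap\bigcup_{i\in B}Q_i$, where $B$ is a class of $\pi$;
- the nonempty sets $Q_i\setminus U$;
- singletons outside $X_\infty$.

**Theorem 4.9.** *For each such $U$, the map $\pi\mapsto E^U_\pi$ induces an embedding of $\mathrm{Eq}(\omega)$ into $\mathsf{TLH}$ that preserves binary meets and joins. Hence every countable lattice embeds into $\mathsf{TLH}$ with binary meets and joins preserved.*

*Proof.* We omit the superscript. Clearly $E_{\pi\cap\rho}=E_\pi\cap E_\rho$. If $(i,j)\in\pi\setminus\rho$, then $E_\pi\not\le E_\rho$, since $U\cap Q_j$ accumulates at every point of $U\cap Q_i$.

Let $G$ be any relation with $E_\pi,E_\rho\le G$. To prove $E_{\pi\vee\rho}\le G$, it suffices to compare germs at a point $x\in U\cap Q_i$. Choose a relatively open $O\subseteq U$ containing $x$ with $O\cap Q_i\subseteq[x]_G$. Put
$$
J:=\{j:O\cap Q_j\subseteq[x]_G\}.
$$
Suppose $j\in J$ and $(j,k)\in\pi\cup\rho$. The $G$-class of any $y\in O\cap Q_k$ contains all points of $Q_j$ near $y$. It therefore meets $O\cap Q_j$ and equals $[x]_G$. Thus $k\in J$. It follows that $J$ contains the $(\pi\vee\rho)$-class of $i$, as required.

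By Whitman's theorem [Whi46], every lattice is isomorphic to a sublattice of the equivalence relations on some set. For a countable lattice, the Löwenheim–Skolem theorem lets us take this set to be $\omega$. ∎

## 5. The first-order theory

Let $\mathrm{TA}_2$ be the set of true sentences of second-order arithmetic. Let $\mathrm{TA}_2^{\mathrm{Coh}}$ be the set of such sentences forced by Cohen forcing. By homogeneity, a sentence forced by one Cohen condition belongs to $\mathrm{TA}_2^{\mathrm{Coh}}$.

**Theorem 5.1.** $\mathrm{TA}_2^{\mathrm{Coh}}\le_1\mathrm{Th}(\mathsf{TLH})\le_1\mathrm{TA}_2$.

The second reduction is immediate from Lemma 3.2, which shows that $E\le F$ is arithmetical in the corresponding relations on indices. For the first, we define a class of thin intervals and show that they describe posets of equivalence relations in a Cohen extension. We then code arithmetic in those posets.

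### 5.1. A definable class of thin intervals

Call a nontrivial interval $[a,b]$ **rich** if for every $c\in(a,b]$ there are $d_1,d_2,d_3,e\in(a,b]$ such that $d_1\le c$, and $d_k,d_l$ have meet $a$ and join $e$ in $\mathsf{TLH}$ whenever $k\ne l$. This is a first-order property of $a$ and $b$.

Let $a_*$ and $b_*$ be the images of the bottom and top of $\mathrm{Eq}(\omega)$ in Theorem 4.9, with $U=X_\infty$.

**Lemma 5.2.** *The interval $[a_*,b_*]$ is rich, and every rich interval is thin.*

*Proof.* The interval $[a_*,b_*]$ is thin because the $Q_i$ are dense in $X_\infty$. Let $c\in(a_*,b_*]$ have admissible representative $G$. By Lemma 4.3, there are $i\ne j$ and a nonempty clopen subset $U$ of $X_\infty$ such that $U\cap(Q_i\cup Q_j)$ lies in one $G$-class.

Take $k\notin\{i,j\}$. Apply $\pi\mapsto E^U_\pi$ to the three atoms of $\mathrm{Eq}(\omega)$ given by $\{i,j\}$, $\{j,k\}$ and $\{i,k\}$. This embedding sends the bottom to $a_*$ and the first atom below $c$. Theorem 4.9 shows that the images are as required.

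Now suppose that $[a,b]$ is rich but not thin. By Proposition 4.2, some $c\in(a,b]$ agrees with $a$ off a point $x$. Take $d_1,d_2,d_3,e$ for this $c$. Then $d_1$ also agrees with $a$ off $x$.

Let $y\ne x$, and choose a clopen $U\subseteq X$ containing $x$ but not $y$. For $k=2,3$, consider the relation that has $U$ as one class and coincides on $X\setminus U$ with a representative of $d_k$. It lies above $d_1$ and $d_k$, hence above $e$. So the germ of $e$ at $y$ is contained in those of $d_2$ and $d_3$. Since $d_2\wedge d_3=a$, all of $e,d_2,d_3$ agree with $a$ off $x$.

Choose representatives $E\subseteq G$ of $a$ and $d_1$, and put $S:=[x]_G\setminus[x]_E$. As $d_1>a$, the set $S$ accumulates at $x$. Let $H$ have the two classes $S$ and $X\setminus S$. Then $E\subseteq H$. For $k=2,3$, the germ of $d_k$ at $x$ misses $S$, because $d_1\wedge d_k=a$. Hence $H$ lies above $d_2$ and $d_3$. It does not lie above $d_1$, contradicting $d_1\le e=d_2\vee d_3$. ∎

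### 5.2. Forcing inside a thin interval

Fix a nontrivial thin interval $[a,b]$, with the notation of Section 4.1. Force over the universe $V$ with the nonempty open subsets of $Z$, and let $\Gamma$ denote the generic filter. Put $N:=\{i\in I:D_i\in\Gamma\}$. For admissible $G\in V$, put
$$
G^\Gamma:=\{(i,j)\in N^2:\text{some member of }\Gamma\ G\text{-links }(i,j)\}.
$$
By genericity, every pair from $N$ is either $G$-linked or $G$-separated by a member of $\Gamma$. If $U,U'\in\Gamma$ link $(i,j)$ and $(j,k)$ respectively, then $U\cap U'$ meets $C_j$ and so links $(i,k)$. Hence $G^\Gamma$ is an equivalence relation on $N$. The definition and Lemma 4.3 give
$$
(G\cap H)^\Gamma=G^\Gamma\cap H^\Gamma,\qquad
G\le H\iff{}\Vdash G^\Gamma\subseteq H^\Gamma.\tag{3}
$$
We may thus write $g^\Gamma$ for a degree $g$ in the ground-model interval $[a,b]$. Note that $a^\Gamma$ is equality and $b^\Gamma=N^2$. Let $\mathcal L$ be the set of all the $g^\Gamma$, ordered by inclusion.

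Two constructions supply members of $\mathcal L$.

**(A)** Let $\pi\in V$ be an equivalence relation on $I$. Relate $y\in C_i$ and $z\in C_j$ when $y\mathrel Fz$ and $i\mathrel\pi j$. This gives an admissible $G$ with $G^\Gamma=\pi\cap N^2$.

**(B)** Let $(O_i)_{i\in I}\in V$ be a family of clopen sets, and put $T:=\bigcup_i(C_i\cap O_i)$. Let $G$ be the union of the restrictions of $F$ to $T$ and of $E$ to $Z\setminus T$. It contains the result of splitting $E$ along $T$, so it is admissible. The relation $G^\Gamma$ identifies the members of
$$
S:=\{i\in N:O_i\in\Gamma\}
$$
and no other distinct points. To see this, let $i\ne j$ be in $N$. Some $U\in\Gamma$ lies in $D_i\cap D_j$ and is contained in or disjoint from each of $O_i$ and $O_j$. It links $(i,j)$ if it is contained in both, and separates $(i,j)$ otherwise.

Call a subset of $N$ **coded** if it is a class of a member of $\mathcal L$.

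**Lemma 5.3.** *In $V[\Gamma]$, every infinite subset of $N$ has an infinite coded subset.*

*Proof.* Suppose $U$ forces that $\dot P$ is an infinite subset of $N$. List a countable base of nonempty open subsets of $U$ as $(U_n)$, with each member occurring infinitely often. Recursively choose distinct indices $i_n$ and nonempty clopen sets $O_{i_n}\subseteq U_n$ forcing $i_n\in\dot P$. Let all other $O_i$ be empty, and apply (B).

Then $U$ forces $S\subseteq\dot P$. For every $m$, the family $\{O_{i_n}:n\ge m\}$ is dense below $U$. So $U$ also forces $S$ to be infinite. ∎

We next represent forcing conditions by degrees. Call $p\in(a,b]$ **central** if there is $q\in[a,b]$ such that $p\wedge q=a$ and no $r\in(a,b]$ satisfies $r\wedge p=r\wedge q=a$. Let $\|p\|\in\mathrm{RO}(Z)$ be the Boolean value of "$p^\Gamma$ is not equality". It is nonzero by (3).

**Lemma 5.4.** *From a formula $\varphi(\bar g)$ in the language of posets one can compute a formula $\varphi^*(a,b,p,\bar g)$ with the following property. For every thin $[a,b]$, every central $p$, and all $\bar g$ in $[a,b]$,*
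$$
\mathsf{TLH}\models\varphi^*(a,b,p,\bar g)\iff\|p\|\Vdash\big(\mathcal L\models\varphi(\bar g^\Gamma)\big).
$$
*Moreover, the forcing below $\|p\|$ is equivalent to Cohen forcing.*

*Proof.* Let $q$ witness that $p$ is central. We claim that $p^\Gamma\cup q^\Gamma=N^2$ is forced. Otherwise some clopen $U$ separates a pair $(i,j)$ for admissible representatives of both $p$ and $q$. Apply (B) with $O_i=O_j=U$ and all other $O_k$ empty. By (3), the resulting degree $r$ satisfies $r>a$ and $r\wedge p=r\wedge q=a$, a contradiction.

If two equivalence relations have union $N^2$, then one of them is $N^2$. Since $p\wedge q=a$, it is therefore forced that $p^\Gamma$ is either equality or $N^2$. For central $p,p'$ and $g,h\in[a,b]$, (3) now yields
$$
p'\le p\iff\|p'\|\subseteq\|p\|,\qquad
p\wedge g\le h\iff\|p\|\Vdash g^\Gamma\subseteq h^\Gamma.\tag{4}
$$

As $\|p\|$ forces $|N|\ge2$, the nonempty clopen sets $U\subseteq\|p\|$ that lie in some $D_i\cap D_j$ with $i\ne j$ are dense below $\|p\|$. They have no isolated points. So the forcing below $\|p\|$ is atomless and has a countable dense subset, which makes it equivalent to Cohen forcing.

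Each such $U$ equals $\|p'\|$ for a central $p'$. Indeed, obtain $p'$ from (B) with all $O_k=U$, and its witness from (B) with all $O_k=Z\setminus U$.

We can now follow the usual recursion for forcing, treating equality as an abbreviation:

- $(g\le h)^*$ says $p\wedge g\le h$;
- the translation commutes with conjunction;
- $(\neg\varphi)^*$ says that no central $p'\le p$ satisfies $\varphi^*$;
- $(\forall h\,\varphi)^*$ says that $\varphi^*$ holds for all $h\in[a,b]$.

The atomic clause is correct by (4). The negation clause is correct by (4) and the density of the values $\|p'\|$. The quantifier clause is correct because every member of $\mathcal L$ is $h^\Gamma$ for some ground-model $h$. ∎

### 5.3. Coding arithmetic

The next proof combines Lemma 5.3 with two classical devices. One recovers points from the atoms of a partition lattice (cf. [Ore42]). The other represents a real by any infinite set of its initial segments (cf. [DM58]).

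**Lemma 5.5.** *From a sentence $\psi$ of second-order arithmetic one can compute a sentence $\widehat\psi$ in the language of posets such that, for every nontrivial thin interval, the following statements are forced.*

1. *If $\mathcal L\models\widehat\psi$, then $\psi$ holds in $V[\Gamma]$.*
2. *The converse holds if $N$ is an infinite set belonging to $V$.*

*Proof.* Work in $V[\Gamma]$. By (A), $\mathcal L$ contains every equivalence relation on $N$ generated by finitely many pairs. Its atoms therefore correspond to the two-element subsets of $N$. The sentence $\widehat\psi$ will assert that there are at least two atoms, so assume $|N|\ge3$.

Two distinct atoms overlap exactly when a third atom lies below all their common upper bounds. For $\{i,j\}$ and $\{i,k\}$, this third atom is $\{j,k\}$. The atoms containing $i$ are then the given two and those overlapping both, with $\{j,k\}$ excluded. Thus pairs of overlapping atoms represent the points of $N$, and incidence and equality of points are uniformly definable. For $i\neq j$, we have $(i,j)\in g$ exactly when the atom $\{i,j\}$ lies below $g$. We can therefore quantify over points of $N$ and over coded sets.

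Consider coded sets $M,R_+,R_\times$ and relations $g_1,g_2,g_3\in\mathcal L$. Each $R\in\{R_+,R_\times\}$ determines the ternary relation
$$
\{(m_1,m_2,m_3)\in M^3:\text{some }r\in R\text{ satisfies }(r,m_k)\in g_k\text{ for }k=1,2,3\}.
$$
Call these data **correct** if the following first-order conditions hold.

- The two ternary relations are the graphs of operations making $M$ a model of $\mathrm{PA}^-$, the finitely axiomatised theory of nonnegative parts of discretely ordered rings.
- Every bounded coded subset of $M$ has a greatest element.

Data giving a copy of $(\omega,+,\times)$ are correct. Conversely, if $M$ is a nonstandard model of $\mathrm{PA}^-$, then its standard part has an infinite coded subset by Lemma 5.3. This subset is bounded and has no greatest element. So correct data always give the standard model.

Given correct data, regard the elements of $M$ as codes for finite binary strings. An unbounded coded subset of $M$ consisting of pairwise comparable strings determines a real, namely their union. Every real of $V[\Gamma]$ arises in this way, by Lemma 5.3 applied to its set of initial segments.

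Let $\widehat\psi$ say that there are at least two atoms and that $\psi$ holds for some correct data, with set quantifiers ranging over these representations of reals. Then (1) holds, and its converse holds whenever correct data exist.

Suppose $N\in V$ is infinite. In $V$, choose disjoint infinite sets $M,R_+,R_\times\subseteq N$ and put a copy of $(\omega,+,\times)$ on $M$. Let $R_+$ and $R_\times$ index the triples in the graphs of the two operations. Let $g_k$ have, for each $m\in M$, a class consisting of $m$ and the indices of all triples with $k$th entry $m$, and singletons elsewhere. By (A), the three sets are coded and the $g_k$ belong to $\mathcal L$. These data are correct, which proves (2). ∎

*Proof of Theorem 5.1.* Given $\psi$, let $\theta_\psi$ say that there are a rich interval $[a,b]$ and a central $p$ in it such that $(\widehat\psi)^*(a,b,p)$ holds.

If $\mathsf{TLH}\models\theta_\psi$, then the witnessing interval is thin by Lemma 5.2. By Lemmas 5.4 and 5.5, Cohen forcing forces $\psi$.

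Conversely, let $\psi\in\mathrm{TA}_2^{\mathrm{Coh}}$. In the rich interval $[a_*,b_*]$, the degree $b_*$ is central, with witness $a_*$. Its value $\|b_*\|=X_\infty$ forces $N$ to be the set of indices of the classes $Q_i$. This is an infinite ground-model set, so Lemmas 5.4 and 5.5 give $\mathsf{TLH}\models\theta_\psi$.

The computable map $\psi\mapsto\theta_\psi$ can be made injective by padding. ∎

**Corollary 5.6.** *True first-order arithmetic is one-one reducible to $\mathrm{Th}(\mathsf{TLH})$, which is therefore undecidable. If every real is constructible, then $\mathrm{Th}(\mathsf{TLH})$ is computably isomorphic to $\mathrm{TA}_2$.*

*Proof.* Forcing does not change first-order arithmetic. If every real is constructible, then the ground-model reals are exactly the constructible reals of the Cohen extension. These are definable there in second-order arithmetic, so $\mathrm{TA}_2\le_1\mathrm{TA}_2^{\mathrm{Coh}}$. Now apply Theorem 5.1 and Myhill's isomorphism theorem. ∎

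## 6. Computable learners

Two c.e. sets are $E_0^{\mathrm{ce}}$-equivalent if their symmetric difference is finite. They are $E_{\max}^{\mathrm{ce}}$-equivalent if both are empty, both are infinite, or both are finite with the same maximum. By [CRSM26, Proposition 5.4], $E_0^{\mathrm{ce}}\le E_{\max}^{\mathrm{ce}}$. The second open question of that paper asks whether this reduction survives when learners must be computable. A self-reference argument of the kind used by Case and Smith [CS83] shows that it does not.

**Theorem 6.1.** *The family $\mathfrak K:=\{x\in X:x\mathbin\triangle W_{\min x}\text{ is finite}\}$ is computably $E_0^{\mathrm{ce}}$-learnable, but not computably $E_{\max}^{\mathrm{ce}}$-learnable.*

*Proof.* The learner that outputs the least number seen so far $E_0^{\mathrm{ce}}$-learns $\mathfrak K$.

Let $\mathbf M$ be any computable learner. Given $e$, put $\sigma_0:=\langle e\rangle$. Search for an extension of $\sigma_s$ with all entries at least $e$ on which $\mathbf M$ differs from $\mathbf M(\sigma_s)$. Let $\sigma_{s+1}$ be the first one found, if any. By the recursion theorem, choose $e$ so that $W_e$ is the union of the ranges of the strings so defined. Then $\min W_e=e$, so $W_e\in\mathfrak K$.

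If every $\sigma_s$ is defined, their union is an enumeration of $W_e$ on which $\mathbf M$ does not converge.

Otherwise there is a last string $\sigma_s$, and $W_e$ is its range. For every $m>\max W_e$, the sequence consisting of $\sigma_s$ followed by $m,m,\dots$ enumerates $W_e\cup\{m\}\in\mathfrak K$. On all these enumerations $\mathbf M$ converges to the same index $\mathbf M(\sigma_s)$. The targets have different maxima, so this index is correct for at most one of them. ∎

## 7. Conclusion and open questions

Both questions of [CRSM26] are now answered. The hierarchy is dense, and each nontrivial interval has an initial and a final subinterval from an optimal list of Boolean algebras. At a larger scale, it contains every countable lattice and has an undecidable theory.

Our analysis leaves two problems.

1. Does ZFC prove that $\mathrm{Th}(\mathsf{TLH})$ is computably isomorphic to one of the two bounds in Theorem 5.1?
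2. Is the corresponding hierarchy for computable learners dense? By Theorem 6.1, its order is not described by Lemma 3.2.
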